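# Merging Random Partitions for Subset Selection: A Simulation of Streaming and an Exact Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributed algorithms such as DPOSS and RandGreeDi choose at most $k$ of $n$ items by splitting the items over machines, compressing each part and merging the results. Their analyses depend on the local solver and on some form of submodularity. In this paper, we study merging under a uniformly random split for any class of objectives closed under restriction and renaming. We count the items and bits that are stored or sent, and leave local computation unbounded. We show that every randomized one-pass streaming algorithm with worst-case ratio $\rho$ and memory $s$ can be simulated on every merge tree. The simulation attains ratio $\rho-\varepsilon$ with high probability, using messages of size $\mathrm{poly}(s,k,\log n,1/\varepsilon)$. For fixed $k$, we identify the exact threshold: it is the limiting ratio $\rho^*$ of one-way communication among $k$ players on worst-case partitions. Every smaller ratio is attained on all trees with polylogarithmic messages. Every larger ratio needs polynomial messages on sufficiently deep complete binary trees.

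## 1 Introduction

Subset selection asks for at most $k$ of $n$ items that maximize an objective $f$. Maximum coverage and sparse regression are standard examples. For monotone $f$, the greedy algorithm has ratio $1-1/e$ in the submodular case [Nemhauser *et al.*, 1978], and $1-e^{-\gamma}$ when the submodularity ratio is $\gamma$ [Das and Kempe, 2011]. The randomized solver POSS matches these guarantees and often does better in experiments [Qian *et al.*, 2015].

For data that do not fit on one machine, Qian *et al.* [2018] introduced DPOSS, which runs POSS on each of $m$ parts and then on the union of the results. For arbitrary partitions, they proved the ratio $(1-e^{-\gamma})\max\{\alpha/m,\gamma/k\}$, where $\alpha$ is a second submodularity ratio. On random partitions, their experiments lost very little against centralized POSS. They also suggested, without analysis, adding rounds when the union is too large. This raises a general question: how much of the quality of a randomized sequential solver can survive random splitting and repeated merging, when the objective need not be submodular?

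Published answers rely on special structure. The constant two-round guarantees on random partitions require submodularity and a solver that is unaffected by the items it rejects [Barbosa *et al.*, 2015; Mirrokni and Zadimoghaddam, 2015]. Khanna *et al.* [2017] extended them to objectives that are both weakly submodular and weakly subadditive. For deeper merging, Lucic *et al.* [2016] obtained $1/(2r)$ in $r$ rounds with a fresh partition in each round, and the guarantee of Gopal *et al.* [2024] also weakens as the tree grows. Other frameworks avoid this loss by sending partial solutions back to the data [Kumar *et al.*, 2013; Barbosa *et al.*, 2016].

The closest general result is due to Feldman *et al.* [2010]. They showed that a deterministic streaming algorithm for a total symmetric function can be simulated by merging, in superpolynomial time. They also showed that the simulation does not extend to problems with several valid answers, and approximate subset selection is a problem of that kind. Indeed, on worst-case partitions, core-sets of size polynomial in $k$ give no constant ratio for maximum coverage [Indyk *et al.*, 2014], although streaming gives $1/2-\varepsilon$ [Badanidiyuru *et al.*, 2014].

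In this paper, we show that a random partition removes this obstacle. Our first two results hold for every class of instances closed under restriction and renaming. They assume neither monotonicity nor submodularity.

- **Simulation (Theorem 1).** Consider a randomized one-pass algorithm with memory $s$ and ratio $\rho$ in every order. On every merge tree, it yields an algorithm with messages of size $\mathrm{poly}(s,k,\log n,1/\varepsilon)$ that attains $\rho-\varepsilon$ with probability at least $1-1/n$.
- **Exact threshold (Theorem 2).** Fix $k$, and let $\rho^*$ be the limiting ratio of $k$-player one-way protocols on worst-case partitions. Every ratio below $\rho^*$ is attained on every tree with messages of size $(\log n)^{O(k)}$. For large $n$, every ratio above $\rho^*$ needs messages larger than $n^{1/(3k)}$ on complete binary trees with at least $n^{1-1/(3k)}$ leaves.
- **The parameters of DPOSS (Theorem 3).** For monotone objectives with parameter $\alpha$, the threshold is within $2/\sqrt k$ of $\alpha/(1+\alpha)$. If only a parameter $\gamma\le1/2$ is assumed and $k$ is even, it lies between $\gamma/k$ and $1/k$.

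These results concern memory and communication. Local running time is unrestricted, and we have not optimized the polynomials.

Sections 2 and 3 define the problem and the computation models. Section 4 presents the simulation, and Section 5 establishes the threshold. Section 6 treats approximately submodular objectives, and Section 7 concludes.

## 2 Subset Selection

We write $[n]=\{1,\dots,n\}$ and assume $n\ge2$.

**Definition 1 (Subset Selection).** *An instance with budget $k$ consists of a finite ground set $V$, an objective $f:2^V\to\mathbb R_{\ge0}$, and a family $\mathcal I\ni\emptyset$ of feasible subsets, each of size at most $k$. For $X\subseteq V$, let*
$$OPT(X)=\max\{f(S)\mid S\subseteq X,\ S\in\mathcal I\}.$$
*The goal is to find a feasible set of value close to $OPT(V)$.*

The *restriction* of an instance to $X$ retains $f$ and $\mathcal I$ on the subsets of $X$. Items may carry further data, such as weights, which restrictions inherit.

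**Definition 2 (Hereditary Class).** *A class $\mathcal F$ of instances with budget $k$ is hereditary if it is closed under restriction and under renaming of items.*

Maximum coverage and sparse regression form hereditary classes. So do the following two families, based on the ratios of Zhang and Vorobeychik [2016] and Das and Kempe [2011]. Write $f(v\mid S)=f(S\cup\{v\})-f(S)$.

**Definition 3 (Approximately Submodular Classes).** *Let $0<\alpha,\gamma\le1$. Consider instances in which $f$ is monotone, $f(\emptyset)=0$, and every set of at most $k$ items is feasible.*

- *$\mathcal A_{\alpha,k}$ contains those with $f(v\mid S)\ge\alpha f(v\mid S')$ for all $S\subseteq S'$ and $v\notin S'$.*
- *$\mathcal G_{\gamma,k}$ contains those with $\sum_{v\in S'\setminus S}f(v\mid S)\ge\gamma(f(S')-f(S))$ for all $S\subseteq S'$.*

## 3 The Computation Models

A machine that holds a set $X$ of items sees the restriction of the instance to $X$ and may compute without limit. A *message of size $s$* consists of at most $s$ items held by the sender and a string of $s$ bits. The receiver then holds those items. All algorithms may use a shared random string $R$.

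An algorithm for $\mathcal F$ *on $[n]$* must handle every instance of $\mathcal F$ with $V\subseteq[n]$. It has *ratio* $\rho$ if its expected output value is at least $\rho\cdot OPT(V)$ on each of them.

**Definition 4 (Merge Algorithm).** *Fix a rooted tree, known to all machines. Each item is placed at an independent, uniformly random leaf. Each node computes one message from its own items or from its children's messages, and sends it to its parent. The root outputs a feasible subset of the items it holds. The capacity is the largest message size.*

DPOSS is a merge algorithm on a star. On a binary tree, an inner machine receives only two messages.

**Definition 5 (Streaming Algorithm).** *The items arrive once each, in an arbitrary order fixed in advance. Between arrivals, the state of the algorithm is a message of size $s$, and $s$ is called the memory. The output is a feasible subset of the items in the final state. The ratio must hold for every order.*

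The third model is a version of the one-way model of Feldman *et al.* [2023].

**Definition 6 (One-Way Protocol).** *There are $q$ players with disjoint sets of names $D_1,\dots,D_q$, where $|D_j|=T_j$. The input is any instance of $\mathcal F$ with $V\subseteq\bigcup_jD_j$. In turn, player $j$ receives $V\cap D_j$ and all earlier messages, and publishes a message of size $s_j\ge1$. The output is the best feasible subset of the published items. The length of the protocol is $t=\sum_jT_j$. It has compression $\lambda$ if $s_j\le T_j/\lambda$ for all $j$.*

Since items can be renamed, the partition among the players is a worst-case one. Call a protocol *$T$-standard* if $q=k$, and $T_j=T$ and $s_j=\lfloor\sqrt T\rfloor$ for all $j$. Let $\rho_T(\mathcal F)\in[0,1]$ be the supremum of the ratios of $T$-standard protocols.

We use the following standard facts. Entropies and divergences are in natural units.

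- Pinsker's inequality bounds total variation distance by $\sqrt{\mathrm{KL}/2}$.
- The average of $b$ samples drawn without replacement from a $0/1$ population exceeds the population mean by $x$ or more with probability at most $e^{-2bx^2}$. The same holds for the lower tail [Hoeffding, 1963].
- A binomial variable $W$ with mean $\mu$ has $\mathbb E[e^W]\le e^{(e-1)\mu}$, and satisfies

$$\Pr[W=0]\le e^{-\mu},\qquad \Pr[W\ge2\mu+x]\le e^{-x}.\tag{1}$$

## 4 The VoteMerge Algorithm

In this section, we turn a protocol into a merge algorithm, called VoteMerge. Lemmas 1 and 2 show that most items can be slipped into a protocol unnoticed, and that such items are dispensable. Lemmas 3 and 4 package this information into small certificates. The algorithm then lets the certificates of sibling subtrees vote on which items to forward, and Lemmas 5–7 analyze it.

Throughout, $\mathcal F$ is hereditary, and $\Pi$ is a protocol for $\mathcal F$ with $q$ players, ratio $\rho$, length $t$ and compression $\lambda\ge\max\{2,k\}$. We fix an instance of $\mathcal F$ with at most $n$ items, and put $M=t^2$ and $h=\lceil\log_2n\rceil$.

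**Planting an item.** A *block* is a set of $M$ items. Given disjoint blocks $B_1,\dots,B_j$ with $j\le q$, a *trial run* proceeds as follows. For each $i\le j$, draw an independent uniform injection $X_i:D_i\to B_i$, and give player $i$ the item $X_i(a)$ under the name $a$, for each $a\in D_i$. Then run the first $j$ players.

Let $Z_i$ be the $i$-th message, together with the true identity of each item in it. The *record* after player $i$ is $Y_i=(R,Z_1,\dots,Z_i)$. For our fixed instance, $Z_i$ is a function of $Y_{i-1}$ and $X_i$.

For an item $v$ outside the blocks, *planting $v$ at player $i$* means replacing $X_i(a)$ by $v$ for a uniformly random $a\in D_i$. Let
$$\Delta(B_1,\dots,B_j;v)$$
be the total variation distance between the laws of $Y_j$ with and without $v$ planted at player $j$. Any machine that holds the blocks and $v$ can compute this number.

The first lemma is a conditional form of the distributional stability of compressing maps, which Drucker [2015] and Dell [2016] used to prove kernelization lower bounds.

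**Lemma 1.** *For every set $Q$ of $M+1$ items disjoint from $B_1,\dots,B_{j-1}$,*
$$\frac1{M+1}\sum_{v\in Q}\Delta(B_1,\dots,B_{j-1},Q\setminus\{v\};v)\le3\sqrt{\frac{\ln t}{\lambda}}.$$

*Proof.* Write $T=T_j$ and $s=s_j$. Run the first $j-1$ players as in a trial run, and give player $j$ a uniform injection $X:D_j\to Q$. Let $Y=(Y_{j-1},Z_j)$.

Given $Y_{j-1}$, each of the $s$ item slots of $Z_j$ has at most $t(M+1)+1\le2t^3$ possible contents. Counting the bits as well, $Z_j$ has at most $(4t^3)^s\le t^{5s}$ values. Since $X$ is independent of $Y_{j-1}$, we get $I(X;Y)\le5s\ln t$. Moreover,
$$\sum_{a\in D_j}H(X(a))-H(X)=-\sum_{i=0}^{T-1}\ln\Big(1-\frac i{M+1}\Big)\le\frac{T^2}{M+1}\le1 .$$
Subadditivity of conditional entropy therefore gives
$$\frac1T\sum_{a\in D_j}I(X(a);Y)\le\frac{1+5s\ln t}{T}\le\frac{8\ln t}\lambda .$$
By Pinsker's and Jensen's inequalities, the distance between the law of $Y$ given $X(a)=v$ and the law of $Y$ is at most $2\sqrt{\ln t/\lambda}$, on average over $a\in D_j$ and $v\in Q$.

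Now take $Q\setminus\{v\}$ as the last block. The planted law is the average over $a$ of the laws of $Y$ given $X(a)=v$. The unplanted law is the law of $Y$ given that $X$ avoids $v$. Its distance from the law of $Y$ is at most $T/(M+1)\le1/\lambda\le\sqrt{\ln t/\lambda}$. Convexity and the triangle inequality finish the proof. □

**Lemma 2.** *Let $O$ be feasible, and let $O'\subseteq O$ be disjoint from the blocks $B_1,\dots,B_j$. Suppose that the items $o\in O'$ are assigned to distinct players $i(o)\le j$ with $\Delta(B_1,\dots,B_{i(o)};o)\le\eta$. If $j<q$ or $O'=O$, then*
$$OPT\big(B_1\cup\dots\cup B_j\cup(O\setminus O')\big)\ge(\rho-k\eta)f(O).$$

*Proof.* Perform a trial run with every $o\in O'$ planted at player $i(o)$. Give player $j+1$ the items of $O\setminus O'$ that have not been dealt yet, if there are any. There are at most $k\le T_{j+1}$ of them. Later players get nothing. The set $J$ of dealt items contains $O$. By heredity, it is a valid input for $\Pi$.

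Consider the hybrid run in which only the items assigned to players $i,i+1,\dots,j$ are planted. Hybrids $i$ and $i+1$ both have no planting before player $i$, so their records after player $i$ are at distance at most $\eta$. The remaining players apply the same random map to these two records, which cannot increase the distance. The two hybrids coincide if no item is assigned to player $i$. Hence the fully planted and the unplanted versions of $Y_j$ are at distance at most $k\eta$.

The unplanted record contains no item of $O'$, and players after $j$ can obtain such an item only from a message. Thus the event $E$ that an item of $O'$ is published has probability at most $k\eta$.

Let $G$ be the left side of the claimed inequality. Outside $E$, the output has value at most $G$. Condition on the named input, which is independent of $R$, and let $\pi$ be the conditional probability of $E$. The ratio of $\Pi$ gives
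$$\rho\cdot OPT(J)\le G+\pi\cdot OPT(J).$$
Since $G\ge0$ and $OPT(J)\ge f(O)\ge0$, it follows that $G\ge(\rho-\pi)f(O)$. Taking expectations proves the lemma. □

**Certificates.** Fix an error $0<\varepsilon\le1$ and a bound $p$ on the number of blocks. A *route* specifies which blocks are dealt to successive players. We need two cases.

- In the *long case*, $q>p$. The routes are the sequences $(1,2,\dots,j)$ with $j\le p$, and we set $\kappa=1$.
- In the *short case*, $q=k$. The routes are the increasing sequences in $[p]$ of length at most $k$, and we set $\kappa=p^k$.

In both cases, every prefix of a route is a route, and at most $\kappa$ routes end at any index. We assume that
$$\lambda\ge36\,k^4\kappa^2\varepsilon^{-2}\ln t.\tag{2}$$

**Definition 7 (Certificate).** *A certificate $C$ consists of a set of loose items and a sequence of at most $p$ disjoint blocks $B_1,B_2,\dots$, arranged in groups of $k$ consecutive blocks. Let $\mathrm{it}(C)$ be the set of all its items. Block $B_j$ absorbs an item $v\notin B_1\cup\dots\cup B_j$ if*
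$$\Delta(B_{j_1},\dots,B_{j_r};v)\le\varepsilon/k$$
*for every route $(j_1,\dots,j_r)$ ending at $j$. The certificate covers $v$ if $v\in\mathrm{it}(C)$, or if all $k$ blocks of some group absorb $v$. Let $\mathrm{cl}(C)\subseteq V$ be the set of covered items.*

The empty certificate $\emptyset$ covers nothing. Appending groups or loose items never shrinks $\mathrm{cl}(C)$.

**Lemma 3.** *For every certificate $C$ and every $X\subseteq V$,*
$$OPT(\mathrm{it}(C)\cup X)\ge(\rho-\varepsilon)\cdot OPT(\mathrm{cl}(C)\cup X).$$

*Proof.* Let $O$ attain $OPT(\mathrm{cl}(C)\cup X)$, and write $O'=O\setminus(\mathrm{it}(C)\cup X)=\{o_1,\dots,o_r\}$. We may assume $r\ge1$. Assign $o_i$ to the $i$-th block of a group whose blocks all absorb it. The assigned blocks are distinct.

In the long case, take the route through all blocks of $C$, whose length is less than $q$. In the short case, take the route through exactly the assigned blocks. Its length $r$ is less than $q$ unless $r=k$, in which case $O'=O$. Now apply Lemma 2 to the blocks on this route, with $\eta=\varepsilon/k$. □

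The next proof uses repeated halving, as in the dominating-set argument of Dell [2016] and the sample-and-prune method of Kumar *et al.* [2013].

**Lemma 4.** *Let $C$ have at most $p-kh$ blocks, and let $X\subseteq V$. A machine holding $C$ and $X$ can deterministically append at most $h$ groups and $kM$ loose items to obtain a certificate $C\oplus X$ that covers $\mathrm{cl}(C)\cup X$.*

*Proof.* Let $W=X\setminus\mathrm{cl}(C)$, which is disjoint from $\mathrm{it}(C)$. If $|W|\le kM$, add $W$ as loose items and stop.

Otherwise, draw $k$ disjoint blocks and one further item $v$ from $W$, uniformly at random. Consider one new block $B$. Given the preceding blocks and $Q=B\cup\{v\}$, the item $v$ is uniform in $Q$. By Lemma 1 and Eq. (2), the expected value of $\Delta$ on any route ending at $B$ is at most $\varepsilon/(2k^2\kappa)$. By Markov's inequality, it exceeds $\varepsilon/k$ with probability at most $1/(2k\kappa)$.

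A union bound over the routes and the $k$ blocks shows that $v$ remains uncovered with probability at most $1/2$. Hence some group leaves at most $|W|/2$ items of $W$ uncovered. Append the lexicographically first such group and repeat. After $h$ repetitions, at most one item is left. □

**Voting.** A machine could now forward only a certificate. However, merging two certificates by covering the items of one of them would invoke Lemma 3 again at every level, and the losses would multiply. VoteMerge invokes it only once. Beside its certificate, each node forwards a *pool* of items, and an item leaves the pool only when nearly all of a set of sibling certificates cover it.

We first describe the algorithm on an auxiliary complete $b$-ary tree of height $L$, with leaves at level 0. Set
$$p=kh^2,\qquad b=40k^2h^3,\qquad L=\lceil\log_bn\rceil\le h,\qquad\theta_\ell=\frac{h+\ell}{2hk}.$$
Thus $1/(2k)\le\theta_\ell\le1/k$. The tree has fewer than $2bn$ nodes, of which fewer than $2n$ are inner nodes. Let $V_u$ be the set of items placed below $u$. For an inner node $u$ and any $x\in V$, let $\mathrm{vote}_u(x)$ be the fraction of children $c$ of $u$ with $x\notin\mathrm{cl}(C_c)$.

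---

**Algorithm 1** VoteMerge

**Input:** the items, placed independently and uniformly at the leaves
**Parameter:** a protocol $\Pi$ and an error $\varepsilon$ satisfying Eq. (2)
**Output:** a feasible subset of $V$
**Process:**

1. At each leaf $u$, let $P_u=V_u$ and $C_u=\emptyset\oplus P_u$.
2. **for** $\ell=1,\dots,L$ and each node $u$ at level $\ell$ **do**
3. &emsp; $P_u=\{x\in\bigcup_{c\text{ child of }u}P_c\mid\mathrm{vote}_u(x)\ge\theta_\ell\}$.
4. &emsp; **if** $\ell<L$ **then** $C_u=C_c\oplus P_u$, where $c$ is the first child of $u$.
5. **end for**
6. **return** the best feasible subset of $P_{\rm root}\cup\bigcup_{c\text{ child of root}}\mathrm{it}(C_c)$

---

Each certificate results from at most $h$ extensions. It therefore has at most $p$ blocks and at most $K=2pM$ items.

For the analysis, put $U_u=V$ at each leaf, and $U_u=\{x\in V\mid\mathrm{vote}_u(x)\ge\theta_\ell\}$ at each node of level $\ell\ge1$. Note that $U_u$ ranges over the whole ground set. The rising thresholds make these sets nested, so that no node discards an item that an ancestor wants. The final step, which divides an optimal set into forwarded items and items that another machine can do without, follows Barbosa *et al.* [2015] and Mirrokni and Zadimoghaddam [2015].

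**Lemma 5.** *With probability at least $1-1/(2n)$,*
$$U_u\subseteq U_c\quad\text{for every node }u\text{ and every child }c\text{ of }u.\tag{3}$$
*Whenever Eq. (3) holds, $P_u=U_u\cap V_u$ for all $u$, and the output has value at least $(\rho-\varepsilon)\cdot OPT(V)$.*

*Proof.* Eq. (3) is trivial when $c$ is a leaf. Fix an item $x$ and a node $u$ at level $\ell\ge2$. Arrange the grandchildren of $u$ in a $b\times b$ array, with one row for each child. Mark those whose certificates do not cover $x$.

The placement distribution is invariant under permutations of these $b^2$ subtrees, and each certificate is the same deterministic function of the placement within its subtree. Hence the marks are exchangeable. Given their total number, each row and each column is a sample without replacement.

The row of child $c$ has average $\mathrm{vote}_c(x)$. Each child's certificate extends that of its own first child, so $\mathrm{vote}_u(x)$ is at most the average of the first column. Let $\delta=1/(2hk)$. Applying Hoeffding's inequality with deviation $\delta/2$ to the row and to the column gives
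$$\Pr[\mathrm{vote}_u(x)>\mathrm{vote}_c(x)+\delta]\le2e^{-b\delta^2/2}=2e^{-5h}\le2n^{-7}.$$
There are fewer than $2n^2$ pairs $(x,c)$, so the total failure probability is at most $4n^{-5}\le1/(2n)$. Since $\theta_\ell-\delta=\theta_{\ell-1}$, Eq. (3) follows.

Assume Eq. (3). At a leaf, $P_u=V_u$. At an inner node, induction gives
$$P_u=U_u\cap\bigcup_c(U_c\cap V_c)=U_u\cap V_u.$$
In particular, $P_{\rm root}=U_{\rm root}$. Let $O$ be optimal. Each item of $O\setminus P_{\rm root}$ is left uncovered by fewer than $b/k$ children of the root. Hence one child $c$ covers all these items, that is, $O\subseteq\mathrm{cl}(C_c)\cup P_{\rm root}$. Lemma 3 completes the proof. □

The pools are bounded by counting certificates, as in sample compression [Littlestone and Warmuth, 1986].

**Lemma 6.** *With probability at least $1-1/n$, Eq. (3) holds and every pool has $O(kb^2K\log n)$ items.*

*Proof.* Let $\mathcal S$ be the family of all sets of the form
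$$\{x\in V\mid\text{at least }a\text{ of }C_1,\dots,C_b\text{ do not cover }x\}\setminus\mathrm{cl}(C_0),$$
where $a\in\{0,\dots,b\}$ and $C_0,\dots,C_b$ are arbitrary certificates that list at most $K$ items each. This family does not depend on the placement. There are at most $(p+1)(n+1)^K$ such certificates, so
$$\Lambda:=\ln(8bn^2|\mathcal S|)=O(bK\log n).$$

Let $w_u$ be the fraction of leaves below $u$. For fixed $S$, the count $|S\cap V_u|$ is binomial with mean $w_u|S|$. By Eq. (1) and a union bound, with probability at least $1-1/(2n)$, every node $u$ and every $S\in\mathcal S$ satisfy
$$S\cap V_u=\emptyset\ \Rightarrow\ |S|\le\Lambda/w_u,\qquad\text{and}\qquad|S\cap V_u|\le2w_u|S|+\Lambda.\tag{4}$$

Assume Eqs. (3) and (4). At a leaf, $w_u|V|\le1$, so $|P_u|\le2+\Lambda$.

Now let $c$ be a child of an inner node $u$. The set $U_c\setminus\mathrm{cl}(C_c)$ belongs to $\mathcal S$. It misses $V_c$, because $C_c$ covers $P_c=U_c\cap V_c$. Its size is therefore at most $\Lambda/w_c=b\Lambda/w_u$. By Eq. (3), each $x\in U_u$ lies in at least $b/(2k)$ of these $b$ sets. Thus $|U_u|\le2kb\Lambda/w_u$. Finally, $U_u\in\mathcal S$, so Eq. (4) gives $|P_u|\le4kb\Lambda+\Lambda$. □

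**Lemma 7.** *Suppose that $\Pi$ satisfies Eq. (2) with $p=kh^2$, in either case. Then every rooted tree has a merge algorithm for $\mathcal F$ on $[n]$, of capacity $\mathrm{poly}(k,t,\log n)$, whose output has value at least $(\rho-\varepsilon)\cdot OPT(V)$ with probability at least $1-1/n$.*

*Proof.* Order the $m$ leaves of the given tree from left to right, and associate the $i$-th with the interval $[(i-1)/m,i/m)$. Every machine then corresponds to an interval. Do the same for the auxiliary tree. Each leaf machine draws a uniform point of its interval for each of its items. These points are independent and uniform in $[0,1)$, so they define a uniform placement on the auxiliary tree.

A machine with interval $J$ sends two kinds of data:

- the pair $(P_u,C_u)$ for each auxiliary node $u$ that is maximal among the non-root nodes contained in $J$;
- its items in auxiliary leaves that are only partly contained in $J$, tagged by leaf.

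The first kind involves at most $2b$ nodes per level, and the second at most two leaves.

The machine can compute these data from its children's messages. Items of the second kind have been received in the same form. For the first kind, recurse downward from a required node $u$. When the recursion first reaches a node inside one child's interval, that node is maximal there, so its pair has been received. When it reaches a leaf inside no child's interval, all items of that leaf have been received. The remaining pairs are computed by Algorithm 1. In this way the root machine obtains the pairs of all children of the auxiliary root and finishes the algorithm.

Describing the lists takes $O(\log n)$ bits per entry. On the event of Lemma 6, all messages therefore have size $\mathrm{poly}(k,t,\log n)$, and Lemma 5 gives the value. A machine that would exceed this bound sends a failure flag instead, and the root then returns $\emptyset$. □

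**Theorem 1.** *Let $\mathcal F$ be a hereditary class with budget $k$, and let $0<\varepsilon\le1$. Suppose that a randomized streaming algorithm for $\mathcal F$ on $[n]$ has memory $s$ and ratio $\rho$. Then every rooted tree has a merge algorithm for $\mathcal F$ on $[n]$, of capacity $\mathrm{poly}(s,k,\log n,1/\varepsilon)$, whose output $S$ satisfies*
$$\Pr\big[f(S)\ge(\rho-\varepsilon)\cdot OPT(V)\big]\ge1-1/n.$$
*The polynomial depends neither on $\mathcal F$ nor on the tree.*

*Proof.* Use the long case with $q=kh^2+1$, $s_j=s$ and $T_j=\lambda s$, so that $t=q\lambda s$. Eq. (2) holds for some integer $\lambda=O(k^4\varepsilon^{-2}\log(2ksh/\varepsilon))$.

If $t>n$, the machines can forward all items. Otherwise, take the names from $[n]$. Each player resumes the streaming algorithm from the preceding message, feeds it its own items in order of name, and publishes the resulting state. This protocol has ratio $\rho$ and compression $\lambda$, so Lemma 7 applies. □

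## 5 The Optimal Ratio

In this section, $k$ is fixed, and we show that merging cannot beat one-way protocols. This is not immediate, because a merge algorithm has the benefit of a random partition. Lemma 8 removes the benefit by giving each player far fewer items than the preceding one. Low subtrees then seldom contain items of later players, so the tree has to compress the players' inputs in order. Lemma 9 converts the resulting unbalanced protocols into standard ones.

**Lemma 8.** *Let $N\ge\max\{k,64\}$ be a power of two with $N^{3k}\le n$. Suppose that a merge algorithm for $\mathcal F$ on $[n]$ has ratio $\rho$ and capacity at most $2N$, on a complete binary tree with at least $N^{3k-3}$ leaves. Then $\mathcal F$ has a $k$-player protocol with ratio $\rho-ke^{-N}$, length at most $N^{3k}$ and compression $N/8$.*

*Proof.* Put $m_j=N^{3(k-j)}$ and $T_j=N^2m_j$. Then $\sum_jT_j\le2N^{3k-1}\le N^{3k}$, so the names can be taken from $[n]$. The shared random string places all names independently and uniformly at the leaves, and supplies the coins of the merge algorithm. We regard the output as the message of the root.

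Let *cut $j$* be the level of the tree with $m_j$ nodes. Thus cut $k$ is the root. A node of cut $j$ is *clean* if no name of a player after $j$ is placed below it. Player $j$ publishes:

- the messages of the clean nodes of cut $j$;
- its own items below the other nodes of cut $j$.

The shared placement tells later players which node each published item belongs to.

We check by induction that player $j$ can compute these messages. Below a clean node of cut $j$ there are only items of players $1,\dots,j$. Each item of an earlier player either was published individually or lies below a node whose message was published. Player $j$ therefore holds the full contents of every leaf of the subtree that is not below such a node. It evaluates the subtree upward from these leaves and the highest published messages. In particular, player $k$ publishes the output of the merge algorithm.

The clean messages of cut $j$ have total size at most $2Nm_j=2T_j/N$. Later players have at most $2m_j/N$ names, so at most a $2/N$ fraction of cut $j$ is not clean. Given the placement of those names, the number of names of $D_j$ below nodes that are not clean is binomial with mean at most $2T_j/N$. By Eq. (1), it exceeds $5T_j/N$ with probability at most $e^{-T_j/N}\le e^{-N}$.

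If this happens for some $j$, which all players can see from the shared string, they publish no items. Otherwise, $s_j=8T_j/N$ suffices. The expected loss is at most $ke^{-N}\cdot OPT(V)$. □

**Lemma 9.** *Fix an integer $a\ge3$. Suppose that, for arbitrarily large integers $\lambda$, a hereditary class $\mathcal F$ has a $k$-player protocol with ratio $\rho$, compression $\lambda$ and length at most $\lambda^a$. Then $\liminf_{T\to\infty}\rho_T(\mathcal F)\ge\rho$.*

*Proof.* Take one such protocol with $\lambda$ large, and any integer $T\in[\lambda^{6a},\lambda^{18a^2}]$. Form certificates in the short case, with
$$n=kT,\qquad p=k^2h,\qquad\varepsilon=\lambda^{-1/3}.$$
Since $k$ and $a$ are fixed, $p=O(\log\lambda)$. Hence Eq. (2) holds once $\lambda$ exceeds a constant that depends only on $k$ and $a$.

Define a new protocol in which player $j$ publishes $C_j=C_{j-1}\oplus(V\cap D_j)$, starting from $C_0=\emptyset$. By Lemma 4, $C_k$ covers $V$. By Lemma 3, the ratio is at least $\rho-\lambda^{-1/3}$. Each message has size $O(pM\log n)=O(\lambda^{2a}\log^2\lambda)$, which is at most $\lambda^{3a}\le\lfloor\sqrt T\rfloor$ for large $\lambda$. The new protocol is therefore $T$-standard.

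For $T=\lambda^{6a}$, the new protocol has compression $\lambda'=\lambda^{3a}$ and length $k(\lambda')^2\le(\lambda')^a$. We can thus repeat the construction with $\lambda_0=\lambda$ and $\lambda_{i+1}=\lambda_i^{3a}$. The intervals $[\lambda_i^{6a},\lambda_{i+1}^{6a}]$ cover all $T\ge\lambda^{6a}$, and the total loss is at most $\sum_i\lambda_i^{-1/3}\le2\lambda^{-1/3}$. Letting $\lambda$ grow proves the lemma. □

**Theorem 2.** *For every hereditary class $\mathcal F$ with a fixed budget $k$, the limit*
$$\rho^*(\mathcal F)=\lim_{T\to\infty}\rho_T(\mathcal F)$$
*exists, and the following hold.*

1. *If $\rho<\rho^*(\mathcal F)$, then for every $n$, every rooted tree has a merge algorithm for $\mathcal F$ on $[n]$ with ratio $\rho$ and capacity at most $c\,(\log_2 n)^{O(k)}$. The constant $c$ depends only on $\mathcal F$, $k$ and $\rho$.*
2. *If $\rho>\rho^*(\mathcal F)$, then for all sufficiently large $n$, every merge algorithm for $\mathcal F$ on $[n]$ with ratio $\rho$, on a complete binary tree with at least $n^{1-1/(3k)}$ leaves, has capacity greater than $n^{1/(3k)}$.*

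*Proof.* A $T$-standard protocol has compression $\lambda=\lfloor\sqrt T\rfloor$, and its length $kT$ is at most $\lambda^3$ for large $T$. Applying Lemma 9 to every ratio below $\limsup_T\rho_T$ shows that the limit exists.

For the first claim, choose $\varepsilon>0$ with $\rho+2\varepsilon<\rho^*$. For every large $T$, there is a $T$-standard protocol with ratio $\rho+2\varepsilon$. In the short case with $p=kh^2$, Eq. (2) reads
$$\sqrt T\ge36\,k^4(kh^2)^{2k}\varepsilon^{-2}\ln(kT).$$
This holds for $T=c'h^{9k}$ with a sufficiently large integer constant $c'$. Lemma 7 gives the stated capacity and the ratio $(\rho+\varepsilon)(1-1/n)$, which is at least $\rho$ when $n\ge1/\varepsilon$. For smaller $n$, forward all items.

Suppose that the second claim fails for infinitely many $n$. For each of them, let $N$ be the largest power of two with $N^{3k}\le n$. The capacity is then less than $2N$, and the tree has at least $N^{3k-1}$ leaves. For large $n$, Lemma 8 gives a protocol with ratio $\rho-ke^{-N}$, compression $\lambda=N/8$ and length at most $N^{3k}\le\lambda^{6k}$. Applying Lemma 9 to every ratio below $\rho$ gives $\rho^*\ge\rho$, a contradiction. □

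The condition on the leaves is just what is needed for $n$ items to fit on machines of capacity $n^{1/(3k)}$. Thus, for fixed $k$, raising the capacity from polylogarithmic to this power of $n$ does not improve the threshold.

## 6 Approximately Submodular Objectives

In this section, we evaluate the threshold for the two parameters in the guarantee of DPOSS. The streaming algorithm below is a routine adaptation of that of Badanidiyuru *et al.* [2014]. The first hard instance adapts the coverage construction of Feldman *et al.* [2023], and the second is due to Elenberg *et al.* [2017].

**Theorem 3.** *For all $k$ and $0<\alpha\le1$,*
$$\frac\alpha{1+\alpha}\le\rho^*(\mathcal A_{\alpha,k})\le\frac\alpha{1+\alpha}+\frac2{\sqrt k}.$$
*Moreover, the ratio $\alpha/(1+\alpha)-\varepsilon$ is attained on every tree with capacity $\mathrm{poly}(k,\log n,1/\varepsilon)$. For even $k$ and $0<\gamma\le1/2$,*
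$$\gamma/k\le\rho^*(\mathcal G_{\gamma,k})\le1/k.$$

*Proof.* **Algorithm for $\mathcal A_{\alpha,k}$.** We may assume $\varepsilon\le\alpha$ and $OPT(V)>0$. Store the best single item seen so far, and let $d$ be its value. For each integer power $\tau$ of $1+\varepsilon$ in $[\alpha d/(4k),d]$, keep a set $S_\tau$. Add an arriving item $v$ to $S_\tau$ if $|S_\tau|<k$ and $f(v\mid S_\tau)\ge\tau$.

A threshold that enters the range would have accepted no earlier item, so it starts with the empty set. The thresholds can be recomputed from the stored best item. The memory is therefore $\mathrm{poly}(k,\log n,1/\varepsilon)$.

At the end, $d\le OPT(V)\le kd/\alpha$. Hence the range contains a threshold $\tau\in(\tau^*/(1+\varepsilon),\tau^*]$, where $k\tau^*=\frac\alpha{1+\alpha}OPT(V)$. If $|S_\tau|=k$, then $f(S_\tau)\ge k\tau$. Otherwise, each optimal item outside $S_\tau$ had gain below $\tau$ on a subset of $S_\tau$, and so
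$$OPT(V)\le f(S_\tau)+k\tau/\alpha\le f(S_\tau)+OPT(V)/(1+\alpha).$$
In both cases the ratio is at least $\alpha/(1+\alpha)-\varepsilon$. Passing the state between players gives the lower bound on $\rho^*$. Theorem 1 gives the merge algorithm, after rescaling $\varepsilon$ and forwarding all items when $n<1/\varepsilon$.

**Hard instance for $\mathcal A_{\alpha,k}$.** The bound is trivial for $k\le4$, so let $k>4$. Put $A_j=\sqrt{(k+1-j)/k}$ for $j\le k+1$. For $j\le k$, put $a_j=A_j-A_{j+1}$ and $r_j=A_{j+1}/A_j$. Player $j$ holds all of $D_j$, in which an independent uniform item $o_j$ is hidden. With $c_i=|S\cap D_i\setminus\{o_i\}|$ and $0^0=1$, define
$$g(S)=1-\sum_{j:\,o_j\notin S}a_j\prod_{i\le j}r_i^{c_i}.$$
For each $j$, the subtracted quantity is $a_j$ times a product of factors in $[0,1]$, one for each item of $S$. Hence $g$ is monotone and submodular. Also, $g(\emptyset)=0$ and $g(\{o_1,\dots,o_k\})=1$.

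For $S\subseteq D_1\cup\dots\cup D_j$, the terms with index at least $j$ sum to
$$A_j\,r_j^{|S\cap D_j|}\prod_{i<j}r_i^{c_i},$$
and the other terms do not involve $D_j$. The view of player $j$ is therefore independent of $o_j$. So a $T$-standard protocol publishes a hidden item with probability at most $k/\sqrt T$.

Let $S$ have at most $k$ items, none of them hidden. Put $\phi(z)=z(1-\ln z)$, with $\phi(0)=0$. For each $j<k$, apply the tangent inequality $e^{-y}\ge\phi(z)-zy$ with $z=A_{j+1}$. This gives
$$1-g(S)\ge\sum_{j<k}a_j\phi(A_{j+1})-\sum_{i<k}c_i\ln\frac1{r_i}\sum_{j=i}^{k-1}a_jA_{j+1}.$$
The function $\phi$ increases from 0 to 1 on $[0,1]$ and has integral $3/4$. The first sum is its lower Riemann sum with mesh at most $1/\sqrt k$, so it is at least $3/4-1/\sqrt k$. For the second sum, use
$$a_jA_{j+1}\le\frac{A_j^2-A_{j+1}^2}2=\frac1{2k},\qquad\ln\frac1{r_i}\le\frac1{2(k-i)}.$$
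It is thus at most $\sum_ic_i/(4k)\le1/4$. We conclude that $g(S)\le\beta:=1/2+1/\sqrt k<1$.

Now let $f=g+(1/\alpha-1)\max\{g-\beta,0\}$. Every marginal gain of $f$ lies between the corresponding gain of $g$ and $1/\alpha$ times that gain, so the instance belongs to $\mathcal A_{\alpha,k}$. Since $f$ is a function of $g$, it reveals nothing more about the hidden items. Letting $T\to\infty$ gives
$$\rho^*\le\frac{\beta}{\beta+(1-\beta)/\alpha}=\frac\alpha{1+\alpha}+\frac{2\alpha/\sqrt k}{(1+\alpha)(1-(1-\alpha)\beta)}\le\frac\alpha{1+\alpha}+\frac2{\sqrt k},$$
where the last step uses $1-(1-\alpha)\beta\ge\alpha$.

**The class $\mathcal G_{\gamma,k}$.** The best single item has value at least $(\gamma/k)\cdot OPT(V)$, which gives the lower bound. For the upper bound, take disjoint sets $U$ and $W$ of $k/2$ items each, and let
$$f(S)=\min\{2|S\cap U|+1,\ 2|S\cap W|\}.$$
Elenberg *et al.* [2017] proved that this function is monotone and satisfies the condition of Definition 3 with $\gamma=1/2$, also in the presence of dummy items.

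Give player 1 the set $U$, hidden uniformly among dummies, and give player 2 the set $W$. The function vanishes on all subsets of the first player's items, so an item of $U$ is published with probability at most $k/\sqrt T$. Without such an item the value is at most 1, whereas the optimum is $k$. □

Theorem 1 applies equally to other constraints and to non-monotone objectives. For example, Hajiaghayi *et al.* [2026] give one-pass algorithms with ratio $1/2-\varepsilon$ for monotone submodular objectives under a knapsack constraint, and $0.3178-\varepsilon$ for non-negative submodular objectives under a matroid constraint. For fixed $\varepsilon$, these ratios transfer to every merge tree with capacity $\mathrm{poly}(k,\log n)$, on any hereditary class for which the numbers those algorithms store have $\mathrm{poly}(k,\log n)$ bits.

## 7 Conclusion

We have characterized what random splitting and merging can achieve for hereditary subset selection problems when local computation is free. Every one-pass guarantee survives on every tree with polynomial overhead, and for fixed $k$ the attainable ratio is exactly that of $k$-player one-way communication. It remains open whether the overhead in Theorem 1 can be made polylogarithmic, and whether Theorem 2 has a version with polynomial dependence on $k$. It would also be useful to know for which solvers absorption can be tested in polynomial time.

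## References

[Badanidiyuru *et al.*, 2014] A. Badanidiyuru, B. Mirzasoleiman, A. Karbasi, and A. Krause. Streaming submodular maximization: Massive data summarization on the fly. In *KDD*, 2014.

[Barbosa *et al.*, 2015] R. Barbosa, A. Ene, H. Nguyen, and J. Ward. The power of randomization: Distributed submodular maximization on massive datasets. In *ICML*, 2015.

[Barbosa *et al.*, 2016] R. Barbosa, A. Ene, H. Nguyen, and J. Ward. A new framework for distributed submodular maximization. In *FOCS*, 2016.

[Das and Kempe, 2011] A. Das and D. Kempe. Submodular meets spectral: Greedy algorithms for subset selection, sparse approximation and dictionary selection. In *ICML*, 2011.

[Dell, 2016] H. Dell. AND-compression of NP-complete problems: Streamlined proof and minor observations. *Algorithmica*, 75(2), 2016.

[Drucker, 2015] A. Drucker. New limits to classical and quantum instance compression. *SIAM Journal on Computing*, 44(5), 2015.

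[Elenberg *et al.*, 2017] E. R. Elenberg, A. G. Dimakis, M. Feldman, and A. Karbasi. Streaming weak submodularity: Interpreting neural networks on the fly. In *NIPS*, 2017.

[Feldman *et al.*, 2010] J. Feldman, S. Muthukrishnan, A. Sidiropoulos, C. Stein, and Z. Svitkina. On distributing symmetric streaming computations. *ACM Transactions on Algorithms*, 6(4), 2010.

[Feldman *et al.*, 2023] M. Feldman, A. Norouzi-Fard, O. Svensson, and R. Zenklusen. The one-way communication complexity of submodular maximization with applications to streaming and robustness. *Journal of the ACM*, 2023.

[Gopal *et al.*, 2024] S. Gopal, S. M. Ferdous, H. Maji, and A. Pothen. GreedyML: A parallel algorithm for maximizing constrained submodular functions. *arXiv:2403.10332*, 2024.

[Hajiaghayi *et al.*, 2026] M. Hajiaghayi, D. Mittal, and M. Monemizadeh. Optimal streaming submodular maximization over matroids and knapsacks. *arXiv:2612.11684*, 2026.

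[Hoeffding, 1963] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301), 1963.

[Indyk *et al.*, 2014] P. Indyk, S. Mahabadi, M. Mahdian, and V. Mirrokni. Composable core-sets for diversity and coverage maximization. In *PODS*, 2014.

[Khanna *et al.*, 2017] R. Khanna, E. Elenberg, A. Dimakis, S. Negahban, and J. Ghosh. Scalable greedy feature selection via weak submodularity. In *AISTATS*, 2017.

[Kumar *et al.*, 2013] R. Kumar, B. Moseley, S. Vassilvitskii, and A. Vattani. Fast greedy algorithms in MapReduce and streaming. In *SPAA*, 2013.

[Littlestone and Warmuth, 1986] N. Littlestone and M. Warmuth. Relating data compression and learnability. Technical report, University of California, Santa Cruz, 1986.

[Lucic *et al.*, 2016] M. Lucic, O. Bachem, M. Zadimoghaddam, and A. Krause. Horizontally scalable submodular maximization. In *ICML*, 2016.

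[Mirrokni and Zadimoghaddam, 2015] V. Mirrokni and M. Zadimoghaddam. Randomized composable core-sets for distributed submodular maximization. In *STOC*, 2015.

[Nemhauser *et al.*, 1978] G. L. Nemhauser, L. A. Wolsey, and M. L. Fisher. An analysis of approximations for maximizing submodular set functions – I. *Mathematical Programming*, 14(1), 1978.

[Qian *et al.*, 2015] C. Qian, Y. Yu, and Z.-H. Zhou. Subset selection by Pareto optimization. In *NIPS*, 2015.

[Qian *et al.*, 2018] C. Qian, G. Li, C. Feng, and K. Tang. Distributed Pareto optimization for subset selection. In *IJCAI*, 2018.

[Zhang and Vorobeychik, 2016] H. Zhang and Y. Vorobeychik. Submodular optimization with routing constraints. In *AAAI*, 2016.
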